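\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathbb{V}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\om}{\overline{m}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}

\title{Cauchy-Stieltjes kernel families under repeated iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study one-sided Cauchy-Stieltjes kernel families iterated any number of times. We find the domain of means of the $n$-th iterate and a parametric formula for its variance function. When the initial pseudo-variance function is rational, we find the exact algebraic degree of this variance function.

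We then let $n\to\infty$. Suppose that the generating measures concentrate at the end of the support and, standardized by mean and variance, converge to a non-degenerate law. We show that this law is Gaussian or of reflected gamma, $q$-gamma or lognormal type, where the last two may carry a multiplicatively periodic factor. All these types occur, and in the non-Gaussian cases the standardized variance functions converge too.
\end{abstract}

\maketitle

\section{Introduction}

A member of a Cauchy-Stieltjes Kernel (CSK) family generates a new CSK family. Bryc, Fakhfakh and Hassairi \cite[Theorem 2.3]{BFH} described one step of this iteration in terms of the pseudo-variance function of the initial family. Here we describe any number of steps, decide when the answer stays rational, and classify the limits as the number of steps tends to infinity.

We first recall the setting of \cite{B,BH,BFH}; see \cite{F} for a survey. Let $\nu$ be a non-degenerate probability measure with $A=\sup\supp(\nu)<\infty$, and let $G(z)=\int (z-x)^{-1}\nu(dx)$. For $z>A$ the probability measure
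\begin{equation}\label{Q}
Q_m(dx)=\frac{\nu(dx)}{G(z)(z-x)}\qquad\text{has mean}\qquad m=z-\frac1{G(z)}.
\end{equation}
By the Cauchy-Schwarz inequality $dm/dz<0$. So $m$ ranges over an interval $(m_0,\mathbf m_+)$, where $m_0=\int x\,\nu(dx)\ge-\infty$. The \emph{pseudo-variance function} $\V$ is defined by writing the inverse map as
\begin{equation}\label{h}
z=h(m)=m+\frac{\V(m)}{m},\qquad\text{so that}\qquad G(h(m))=\frac{m}{\V(m)} .
\end{equation}
The ratios are extended by continuity at $m=0$. If $m_0$ is finite, the variance of $Q_m$ is given by the \emph{variance function}
\begin{equation}\label{v}
v(m)=(m-m_0)(h(m)-m).
\end{equation}

We write $\calK(\nu)=\{Q_m: m_0<m<\mathbf m_+\}$ and call $(m_0,\mathbf m_+)$ the domain of means. This is the first extension of the CSK family in the sense of \cite[Section 3]{BFH}. It commutes with increasing affine maps. The unextended family corresponds to $z>B=\max\{0,A\}$, so the two agree when $A\geq0$.

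Put $\nu_0=\nu$ and choose $\nu_n\in\calK(\nu_{n-1})$ for $n\geq 1$. All these measures have the same support, and
\begin{equation}\label{nun}
\nu_n(dx)=\frac{\nu(dx)}{Z_n\Pi_n(x)},\qquad \Pi_n(x)=\prod_{j=1}^n(z_j-x),
\end{equation}
where $Z_n$ is a normalizing constant and the \emph{nodes} $z_j>A$ are arbitrary. We write $z_j=h(m_j)$ with $m_j\in(m_0,\mathbf m_+)$. The measure $\nu_n$ has $n$ finite moments. For $n\ge1$, we denote its mean by $c_n$, and the variance and pseudo-variance functions of $\calK(\nu_n)$ by $v_n$ and $\V_n$.

Theorem \ref{T:n} extends \cite[Theorem 2.3]{BFH} from $n=1$ to every $n$. This step is elementary. The main results are the following.
\begin{itemize}
\item For rational $\V$, Theorem \ref{T:deg} gives the algebraic degree of $v_n$, for every $n$ and every choice of nodes. Except for two-point laws, $v_n$ is never rational when $n\ge4$.
\item When $\sum_j 1/(z_j-A)=\infty$, Theorem \ref{T:types} lists all non-degenerate limits of the sequence $\nu_n$ standardized by mean and variance. No regularity of $\nu$ or of the nodes is assumed. Corollary \ref{C:var} is the corresponding statement for $v_n$.
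\item Theorem \ref{T:rv} says exactly when the limit is a gamma law.
\end{itemize}

Division of a measure by a polynomial is known in the theory of orthogonal polynomials as a multiple Geronimus transformation, and its effect \eqref{Gn} on the Cauchy transform is classical; see \cite{Z,DGM}. For natural exponential families, Balkema, Kl\"uppelberg and Resnick showed that the limit laws are Gaussian or gamma \cite{BKR1} and studied their domains of attraction \cite{BKR2}. When all nodes are equal, the measures $\nu_n$ lie in an exponential family in the variable $\log(z_1-x)$, so that case is close to theirs. Lemma \ref{L:small} adapts their idea that a limit law must keep its type under exponential tilting. The $q$-gamma and lognormal types do not occur in their classification. These laws and their functional equation \eqref{fix} are known from the theory of indeterminate moment problems and length biasing \cite{C,P,VSL}.

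\section{Iterates of finite order}

\subsection{Example: the third iterate of the semicircle family}
Let $\nu$ be the standard semicircle law, so that $\V=1$ and $h(m)=m+1/m$ on $(0,1)$. The functions $v_1$ and $v_2$ are computed in \cite[Section 2.1]{BFH}, where the calculation stops. Let $e_1,e_2,e_3$ be the elementary symmetric functions of $m_1,m_2,m_3$. The integral in \cite[Lemma 2.1]{BFH} is
\[
\int_{-2}^2\frac{\sqrt{4-x^2}\,dx}{\prod_{j=1}^4(1+a_j^2-a_jx)}=\frac{2\pi(1-a_1a_2a_3a_4)}{\prod_{i<j}(1-a_ia_j)},\qquad |a_j|<1.
\]
It shows that the Cauchy transform of $\nu_3$ at $z=h(m)$ equals $m(1-e_3m)/\prod_{j\le 3}(1-m_jm)$. By \eqref{Q}, the corresponding member of $\calK(\nu_3)$ has mean
\[
\om=\frac{e_1-e_3+(1-e_2)m}{1-e_3m}.
\]
Hence $c_3=e_1-e_3$. Solving for $m$ and using \eqref{v}, we get
\[
v_3(\om)=1-e_2+e_3\om+\frac{(\om-c_3)^2}{1-e_2+e_3\om}-\om(\om-c_3).
\]
We will see that no later iterate has a rational variance function.

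\subsection{The general case}
For distinct $t_1,\dots,t_k\in(m_0,\mathbf m_+)$, put
\[
\calM(t_1,\dots,t_k)=\frac{\sum_j t_jw_j}{\sum_j w_j},\qquad
w_j=\frac{t_j}{\V(t_j)}\prod_{i\ne j}\frac1{h(t_i)-h(t_j)} .
\]
Let $L_n$ be the polynomial of degree less than $n$ that interpolates $G$ at $z_1,\dots,z_n$, counted with multiplicity.

\begin{theorem}\label{T:n}
The function $\calM$ extends continuously to coinciding arguments. For $n\geq1$ we have $c_n=\calM(m_1,\dots,m_n)$, and the following holds.
\begin{enumerate}
\item The member of $\calK(\nu_n)$ with node $z=h(m)$ has mean
\begin{equation}\label{Phi}
\om=\Phi_n(m):=\calM(m_1,\dots,m_n,m)=z-\frac{Z_n\Pi_n(z)}{m/\V(m)-L_n(z)},
\end{equation}
where the last expression is extended by continuity at the nodes.
\item The map $\Phi_n$ is an increasing bijection of $(m_0,\mathbf m_+)$ onto the domain of means of $\calK(\nu_n)$, which is
\[
\left(c_n,\ \lim_{z\downarrow A}\Big(z-\frac{Z_n\Pi_n(z)}{G(z)-L_n(z)}\Big)\right).
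\]
For the unextended family, $A$ is replaced by $B$.
\item We have $\om+\V_n(\om)/\om=h(m)$ and $v_n(\om)=(\om-c_n)(h(m)-\om)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For distinct nodes,
\[
\frac1{\Pi_n(x)}=\sum_{j=1}^n\frac1{z_j-x}\prod_{i\ne j}\frac1{z_i-z_j}.
\]
Integrate this against $\nu(dx)$ and against $x\,\nu(dx)$. By \eqref{Q} and \eqref{h} we get $c_n=\calM(m_1,\dots,m_n)$. The mean of \eqref{nun} is continuous in the nodes, which gives the continuous extension of $\calM$. With $n+1$ nodes we obtain the first formula in \eqref{Phi}.

Let $G_n$ be the Cauchy transform of $\nu_n$. Then
\[
G(z)-Z_n\Pi_n(z)G_n(z)=\int\frac{\Pi_n(x)-\Pi_n(z)}{z-x}\,\frac{\nu(dx)}{\Pi_n(x)} .
\]
The right side is a polynomial of degree $n-1$, and the left side interpolates $G$ at the nodes. So both equal $L_n(z)$. Reading off the leading coefficient as well, we have
\begin{equation}\label{Gn}
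G_n=\frac{G-L_n}{Z_n\Pi_n},\qquad -\frac{L_n(z)}{Z_n\Pi_n(z)}=\frac1z+O(z^{-2})\quad(z\to\infty).
\end{equation}
The remaining claims follow from \eqref{Q}--\eqref{v} applied to $\nu_n$.
\end{proof}

To write $v_n$ explicitly one has to invert $\Phi_n$. The next theorem measures how hard this is. The degree of an algebraic function means its degree over the field of rational functions.

\begin{theorem}\label{T:deg}
Let $n\ge1$ and let the nodes be arbitrary.
\begin{enumerate}
\item Suppose that $\V$ is rational. Let $d$ be the degree of the rational map $h$, and let $p$ be the degree of the numerator of $\V(m)/m$ in lowest terms. Then $v_n$ is algebraic of degree exactly
\begin{equation}\label{deg}
n(d-1)-\min\{d-p,\ n-1\}.
\end{equation}
\item Suppose only that $\V$ extends to a meromorphic function on $\C$. Then $v_n$ extends to a meromorphic function on $\C$ if and only if either $\nu$ is a two-point law, or $\V$ is rational with $d=2$ and $n\le 3-p$. In these cases $v_n$ is rational.
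\end{enumerate}
\end{theorem}

\begin{proof}
(1) Consider the following rational functions of $m$:
\[
g=\frac1{h-m},\qquad g_n=\frac{g-L_n(h)}{Z_n\Pi_n(h)},\qquad \Phi_n=h-\frac1{g_n}.
\]
The field generated by $\Phi_n$ and $v_n\circ\Phi_n$ contains $h$, by Theorem \ref{T:n}(3). Hence it contains $g_n$, then $g$, and then $m$. So the degree of $v_n$ is $[\C(m):\C(\Phi_n)]$. This is the number of poles of $\Phi_n$ on the Riemann sphere. All counts below are with multiplicity.

Let $\Sigma$ be the part of the sphere where $h$ is finite. The function $\Pi_n(h)$ has $nd$ zeros, all in $\Sigma$. Since $h'(m_j)\neq0$, the points $m_1,\dots,m_n$ account for exactly $n$ of them, and $g_n=G_n\circ h$ is regular near these points. At any other zero $m$, say with $h(m)=z_j$, we have
\[
g(m)=\frac1{z_j-m}\ne\frac1{z_j-m_j}=L_n(z_j),
\]
so the numerator of $g_n$ does not vanish there. The function $g$ has $p$ poles in $\Sigma$. If one of them is also a zero of $\Pi_n(h)$, the orders add. Thus $g_n$ has $n(d-1)+p$ poles in $\Sigma$.

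The poles of $\Phi_n$ in $\Sigma$ are the zeros of $g_n$ in $\Sigma$, and $g_n$ has as many zeros as poles on the sphere. Therefore
\begin{equation}\label{count}
\deg\Phi_n=n(d-1)+p-\sum_{\xi\notin\Sigma}\delta_\xi .
\end{equation}
Here $\delta_\xi$ is the order of vanishing $\ord_\xi g_n$ minus the order of the pole of $\Phi_n$ at $\xi$; the latter is $0$ if $\Phi_n(\xi)$ is finite. Near a pole $\xi$ of $h$, \eqref{Gn} gives
\begin{equation}\label{local}
hg_n-1=O(1/h)+\frac{hg}{Z_n\Pi_n(h)},\qquad \Phi_n=\frac{hg_n-1}{g_n}.
\end{equation}
If $g=O(h^{n-2})$ at $\xi$, then $g_n\sim1/h$ and $\Phi_n(\xi)$ is finite, so $\delta_\xi$ is the order of the pole of $h$. This applies whenever $g=O(1/h)$. That condition fails only when $\xi=\infty$ and $h(m)/m\to1$ as $m\to\infty$.

Let $p'$ be the degree of the denominator of $\V(m)/m$. If $h(m)/m\not\to1$, then $p\geq p'+1$, so $d\le p$. The sum in \eqref{count} equals $d$, and \eqref{deg} follows.

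If $h(m)/m\to1$, then $p\le p'=d-1$. Put $s=d-p\ge1$, so that $g$ has exact order $m^{s-1}$ at infinity. The finite poles of $h$ contribute $d-1$ to the sum in \eqref{count}. For $n>s$ we have $g=O(h^{n-2})$, so $\delta_\infty=1$ and $\deg\Phi_n=n(d-1)-s$.

For $n\le s$, \eqref{local} shows that $hg_n-1$ has exact order $m^{s-n}$. Hence $\ord_\infty g_n\geq n-s+1$, and $\Phi_n$ has a pole of order $s-n+\ord_\infty g_n\ge1$ at infinity. So $\delta_\infty=n-s$ and $\deg\Phi_n=n(d-1)-(n-1)$. This proves \eqref{deg}.

(2) Suppose first that $\V$ is rational. An algebraic function that is meromorphic on $\C$ is rational, so we ask when \eqref{deg} equals $1$. By \eqref{Q}, $d=1$ holds exactly for two-point laws. In that case $p=2$ and \eqref{deg} equals $1$. For $d=2$ it equals $\max\{1,n+p-2\}$. For $d\ge3$ it is at least $n+1$.

It remains to show that $\V$ is rational if both $\V$ and $v_n$ are meromorphic on $\C$. By \eqref{Phi}, $\Phi_n$ is meromorphic. So is the function
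\[
\Psi(\om)=z-\Big(L_n(z)+\frac{Z_n\Pi_n(z)}{z-\om}\Big)^{-1},\qquad\text{where } z=\om+\frac{v_n(\om)}{\om-c_n}.
\]
We have $\Psi(\Phi_n(m))=m$ on $(m_0,\mathbf m_+)$, and hence at every $m\in\C$ that is not a pole of $\Phi_n$. Thus $\Phi_n$ takes each finite value at most once, so it is a M\"obius map. It is not the identity, because $\Phi_n(m)\to c_n>m_0$ as $m\downarrow m_0$. By \eqref{Phi}, $z=h(m)$ solves
\[
(z-\Phi_n(m))\big(1-(z-m)L_n(z)\big)=Z_n\Pi_n(z)(z-m).
\]
This is a polynomial equation in $z$ over $\C(m)$. It is non-trivial, since $z=m$ does not solve it. So $h$ is algebraic and meromorphic, hence rational.
\end{proof}

\subsection{Applications}
Formula \eqref{deg} gives the following degrees, independently of the nodes. The first four rows cover the examples of \cite[Section 2.3]{BFH}. The last row covers the polynomial variance functions of higher degree studied in \cite{BFM}.
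\[
\begin{array}{l|c|c|c}
\V(m) & d & p & \text{degree of } v_n\\ \hline
1 & 2&0&\max\{1,n-2\}\\
1+am,\quad a\ne0 &2&1&\max\{1,n-1\}\\
1+am+bm^2,\quad b\neq0,-1 &2&2&n\\
m(am^2+bm+c),\quad a>0 &2&2&n\\
\text{polynomial of degree } k\ge3,\quad \V(0)\neq0 &k&k&n(k-1)
\end{array}
\]

\section{Infinitely many iterations}

Since the degrees grow, we turn to the behavior of $\nu_n$ and $v_n$ for large $n$. We no longer assume anything about $\V$. Let $X_n$ have law $\nu_n$, and put
\[
Y_n=A-X_n,\qquad \beta_j=\frac1{z_j-A},\qquad S_n=\beta_1+\dots+\beta_n .
\]
We write $\calL(\cdot)$ for the law of a random variable, and $\mu_n=\calL(Y_n)$. Then
\begin{equation}\label{mun}
\mu_n(dy)\propto\frac{\mu_0(dy)}{P_n(y)},\qquad P_n(y)=\prod_{j=1}^n(1+\beta_jy).
\end{equation}
If $S_n$ is bounded, dominated convergence shows that $\nu_n$ converges in total variation to a measure equivalent to $\nu$. From now on we assume that
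\begin{equation}\label{div}
S_n\to\infty .
\end{equation}
For $n\geq2$, let $s_n=A-c_n$ and $\sigma_n^2$ be the mean and the variance of $Y_n$, and put
\[
W_n=\frac{Y_n-s_n}{\sigma_n},\qquad \ell_n=\frac{s_n}{\sigma_n}.
\]
Thus $-W_n$ is the standardization of $X_n$, and $\ell_n$ is the right end of its support.

We note that
\begin{equation}\label{zero}
s_n\to0,\qquad\sigma_n\to0 .
\end{equation}
Indeed, let $R_n=P_n/P_2$ and $\delta>0$. Then
\[
\int_{y>\delta}y^2\mu_n(dy)\le\frac{R_n(\delta/2)}{R_n(\delta)}\cdot\frac{\E Y_2^2}{\mu_2([0,\delta/2])},
\]
and the first factor tends to $0$ by \eqref{div}. So $\E Y_n^2\to0$.

\subsection{Examples of limits}\label{S:ex}
Fix $0<q<1$. Let $\pi$ be a non-zero, locally finite measure on $(0,\infty)$ that is invariant under $y\mapsto qy$; the simplest choice is $dy/y$. Consider the probability measure $\rho\propto\gamma(y)\pi(dy)$, where $\gamma$ is one of the functions
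\begin{equation}\label{gam}
\frac{y^\alpha}{\prod_{k\ge0}(1+q^ky)}\quad(\alpha>0),\qquad\qquad \exp\Big(\frac{\log^2y}{2\log q}\Big).
\end{equation}
We call $\rho$ a \emph{$q$-gamma law} in the first case and a \emph{$q$-lognormal law} in the second. All moments of $\rho$ are finite. The ratio $\gamma(qy)/\gamma(y)$ equals $q^\alpha(1+y)$ and $q^{1/2}y$, respectively. So if $V$ has law $\rho$, then
\begin{equation}\label{fix}
\calL(V/q)=q^\alpha(1+y)\rho(dy),\qquad\text{respectively}\qquad \calL(V/q)=q^{1/2}y\,\rho(dy).
\end{equation}
Conversely, if a law $\rho$ on $(0,\infty)$ satisfies one of the equations \eqref{fix}, then $\rho/\gamma$ is invariant under $y\mapsto qy$. So $\rho$ has the above form.

In the next three examples $A=0$.

\begin{example}\label{E:qg}
Let $\mu_0$ be a $q$-gamma law and let $z_j=q^j$. Then $\gamma(y)/P_n(y)\propto\gamma(y/q^n)$, so $Y_n$ has the law of $q^nV$. Every iterated family is a dilation of the initial one.
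\end{example}

\begin{example}\label{E:ln}
Let $\rho$ be a $q$-lognormal law. By \eqref{fix}, $\calL(q^nV)\propto y^{-n}\rho(dy)$, and $\E V^k=q^{-k^2/2}$ for all integers $k$. Euler's expansion
\[
H(y):=\prod_{j\ge1}\Big(1+\frac{q^{2j}}y\Big)=\sum_{k\ge0}\frac{q^{k(k+1)}y^{-k}}{(1-q^2)\cdots(1-q^{2k})}
\]
shows that $(1+y^2)H(y)$ is $\rho$-integrable. Take $\mu_0\propto H\rho$ and $z_j=q^{2j}$. Then $\calL(Y_n/q^n)\propto H(y/q^n)\rho(dy)$. Since $H(y/q^n)\downarrow1$, these laws converge to $\rho$ together with their first two moments.
\end{example}

\begin{example}\label{E:n}
Let $Y_0=e^T-1$, where $T$ is the positive stable variable with $\E e^{-uT}=e^{-2\sqrt u}$, and let $z_j=1$. Then $T_n=\log(1+Y_n)$ has Laplace transform $\exp(2\sqrt n-2\sqrt{n+u})$ for $u>-n$. Its variance is $\tau_n^2=n^{-3/2}/2$, and the Laplace transform of its standardization $T_n^*$ tends to $e^{u^2/2}$ for every real $u$. Now $Y_n$ is an increasing affine function of $(e^{\tau_nT_n^*}-1)/\tau_n$, and this variable differs from $T_n^*$ by a term that tends to $0$ in $L^2$. So $W_n$ is asymptotically standard normal.
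\end{example}

\subsection{The limit laws}
We now show that the gamma laws are the only limits missing from these examples.

\begin{theorem}\label{T:types}
Assume \eqref{div}, and suppose that $W_n$ converges in law to a non-degenerate $W$. Then one of the following holds.
\begin{enumerate}
\item $W$ is Gaussian and $\ell_n\to\infty$.
\item $\ell_n$ has a finite limit, and $Y_n/\sigma_n$ converges in law to $cV$, where $c>0$ and $V$ has a gamma law, a $q$-gamma law or a $q$-lognormal law.
\end{enumerate}
Conversely, case (1), and case (2) with any such $V$, occur for suitable $\nu$ and nodes, with $A=0$.
\end{theorem}

To state the consequence for variance functions, put
\[
\widetilde v_n(t)=\sigma_n^{-2}\,v_n(c_n+\sigma_nt).
\]
This is the variance function of the family generated by $\calL(-W_n)$.

\begin{corollary}\label{C:var}
Under \eqref{div}, the following are equivalent.
\begin{enumerate}
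\item On some interval $(0,\delta)$, the functions $\widetilde v_n$ are defined for large $n$ and converge pointwise to a finite function $\widetilde v$ with $\liminf_{t\downarrow0}\widetilde v(t)>0$.
\item $W_n$ converges in law to a non-degenerate, non-Gaussian limit.
\end{enumerate}
In this case $\widetilde v$ is the variance function of the family generated by the law of $c(\E V-V)$, with $c$ and $V$ as in Theorem \ref{T:types}(2). The convergence is locally uniform on the whole domain of means of that family.
\end{corollary}

\begin{proof}
Let $\widetilde G_n$ be the Cauchy transform of $\calL(-W_n)$. By \eqref{Q} and \eqref{v},
\begin{equation}\label{tv}
\widetilde v_n(t)=t(z-t)\qquad\text{for}\quad t=z-1/\widetilde G_n(z),\quad z>\ell_n .
\end{equation}

Assume (2). The $W_n$ are uniformly integrable, so $\E W=0$. By Theorem \ref{T:types}, $-W$ has the law of $c(\E V-V)$, and $\ell_n$ converges to the right end $\ell$ of its support. So the strictly decreasing functions $z-1/\widetilde G_n(z)$ converge on $(\ell,\infty)$ to the corresponding function for $-W$. Their inverses then converge locally uniformly, and by \eqref{tv} so do the $\widetilde v_n$. Finally, $\widetilde v(0+)$ is the variance of $W$, which is positive.

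Assume (1). For each $t\in(0,\delta)$, the numbers $t+\widetilde v_n(t)/t$ exceed $\ell_n$ and converge to $z(t)=t+\widetilde v(t)/t$. So $\ell^*=\sup_n\ell_n$ is finite. Also $z(t)\to\infty$ as $t\downarrow0$. The laws of $-W_n$ are tight. Every subsequential limit is carried by $(-\infty,\ell^*]$, and its Cauchy transform $\widetilde G$ satisfies $z(t)-1/\widetilde G(z(t))=t$ for all small $t$. This excludes a point mass. It also prescribes $\widetilde G$ at uncountably many points of $(\ell^*,\infty)$, so the subsequential limit is unique. Its support is bounded above, so it is not Gaussian.
\end{proof}

\subsection{Proof of Theorem \ref{T:types}}
Write $\lambda_n=\calL(W_n)$ and $\lambda=\calL(W)$. The law $\lambda$ has mean zero and finite positive variance. Put $\ell=-\inf\supp(\lambda)\in(0,\infty]$. For $n\ge3$, let
\[
\theta_n=\frac{\sigma_n}{\beta_n^{-1}+s_n},\qquad r_n=\frac{\sigma_{n-1}}{\sigma_n}.
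\]
The number $\theta_n$ measures the size of the $n$-th step. Since $W_n\ge-\ell_n$, we have
\begin{equation}\label{bounds}
\ell_n<1/\theta_n,\qquad\liminf_n\ell_n\ge\ell,\qquad\limsup_n\theta_n\le1/\ell .
\end{equation}

We read the iteration backwards, because in that direction it is continuous. By \eqref{mun}, $\mu_{n-1}\propto(1+\beta_ny)\mu_n$. So the law of $(Y_{n-1}-s_n)/\sigma_n$ is $(1+\theta_nw)\lambda_n(dw)$, which has mean $\theta_n$. Therefore
\begin{equation}\label{back}
s_{n-1}-s_n=\theta_n\sigma_n,\qquad \ell_n+\theta_n=r_n\ell_{n-1},\qquad \calL(r_nW_{n-1}+\theta_n)=(1+\theta_nw)\lambda_n(dw).
\end{equation}
Suppose that $\theta_n\to\theta$ along a subsequence. By uniform integrability, the last measure in \eqref{back} converges weakly to $(1+\theta w)\lambda(dw)$. As $W$ is non-degenerate, $r_n$ converges along the same subsequence to a finite $r\ge0$, and
\begin{equation}\label{star}
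\calL(rW+\theta)=(1+\theta w)\lambda(dw).
\end{equation}
In particular, $\theta=0$ forces $r=1$. The first lemma deals with the steps that do not become small.

\begin{lemma}\label{L:big}
Equation \eqref{star} has at most one solution $(\theta,r)$ with $0<\theta\le1/\ell$ and $r\geq 0$. For such a solution:
\begin{enumerate}
\item if $\lambda(\{-\ell\})=0$, then $r=1+\theta/\ell$;
\item if $\lambda(\{-\ell\})>0$, then $\theta=1/\ell$ and $r\neq1+\theta/\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a solution exists, then $\ell<\infty$, and $\theta$ determines $r$. The support of the left side of \eqref{star} begins at $\theta-r\ell$.

(1) The support of the right side begins at $-\ell$, so $r=1+\theta/\ell$. Comparing second moments gives $r^2\E W^2+\theta^2=\E W^2+\theta\,\E W^3$. Substituting $r$ and dividing by $\theta$, we get
\[
\theta\big(1+\ell^{-2}\E W^2\big)=\E W^3-2\ell^{-1}\E W^2 .
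\]
This determines $\theta$.

(2) The left side has an atom of mass at least $\lambda(\{-\ell\})$ at the left end of its support. If $\theta<1/\ell$, the support of the right side begins at $-\ell$, where the mass is only $(1-\theta\ell)\lambda(\{-\ell\})$. Hence $\theta=1/\ell$. The right side then has no atom at $-\ell$, so $\theta-r\ell\ne-\ell$.
\end{proof}

The second lemma deals with long runs of small steps. For $k\ge n$ put
\[
a_{n,k}=\frac{\sigma_k}{\sigma_n},\qquad b_{n,k}=\frac{s_k-s_n}{\sigma_n},\qquad \Delta_{n,k}=|a_{n,k}-1|+|b_{n,k}|.
\]
Choose bounded open intervals $I_1,I_2$ with $\sup I_1<\inf I_2$, and choose $\eta_0\in(0,1/2)$, so that both intervals meet the support of $\calL(aW+b)$ whenever $|a-1|+|b|\le\eta_0$. For $0<\eta\le\eta_0$, let $k(n,\eta)$ be the first $k>n$ with $\Delta_{n,k}\ge\eta$. It exists by \eqref{zero}.

\begin{lemma}\label{L:small}
Let $0<\eta\le\eta_0$, let $n_i\to\infty$, and put $k_i=k(n_i,\eta)$. Suppose that $\max_{n_i<j\le k_i}\theta_j\to0$. Then $\Delta_{n_i,k_i}\to\eta$, and each limit point $(a,b)$ of $(a_{n_i,k_i},b_{n_i,k_i})$ satisfies
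\begin{equation}\label{tilt}
\calL(aW+b)=Ce^{-tw}\lambda(dw)\qquad\text{for some } t>0,\ C>0 .
\end{equation}
Moreover, either $W$ is Gaussian, or one of $W,-W$ is a centered gamma variable.
\end{lemma}

\begin{proof}
Write $n,k$ for $n_i,k_i$. By \eqref{back}, $a_{n,k}=a_{n,k-1}/r_k$ and $b_{n,k}=b_{n,k-1}-\theta_ka_{n,k}$. Since $\theta_k\to0$, we have $r_k\to1$. Hence $\Delta_{n,k}\to\eta$. Pass to a subsequence along which $(a_{n,k},b_{n,k})\to(a,b)$.

The law $\lambda_i'$ of $(Y_k-s_n)/\sigma_n=a_{n,k}W_k+b_{n,k}$ converges to $\calL(aW+b)$. By \eqref{mun},
\[
\lambda_i'=C_ie^{-\Lambda_i}\lambda_n,\qquad \Lambda_i(w)=\sum_{n<j\le k}\log(1+\theta_j'w),\qquad \theta'_j=\frac{\sigma_n}{\beta_j^{-1}+s_n}.
\]
As $s_n\geq s_j$, we have $\theta_j'\le\theta_j/a_{n,j}$, which tends to $0$ uniformly in $j$. Put $t_i=\sum_j\theta_j'$. Then $\Lambda_i(0)=0$, and $\Lambda_i'(w)=t_i(1+o(1))$ uniformly on compact sets. So for some $\varepsilon>0$ and all large $i$,
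\[
\frac{\lambda_i'(I_2)}{\lambda_i'(I_1)}\le e^{-\varepsilon t_i}\,\frac{\lambda_n(I_2)}{\lambda_n(I_1)} .
\]
All four masses stay away from $0$. So $t_i$ is bounded, and then $C_i$ is bounded away from $0$ and $\infty$. Passing to a further subsequence and testing against continuous functions with compact support, we get \eqref{tilt} with $t\ge0$. Since $a>0$ and $(a,b)\ne(1,0)$, we have $t>0$.

The hypothesis remains true when $\eta$ is decreased. So \eqref{tilt} has solutions $(a,b,t)$ with $t>0$ and $(a,b)\to(1,0)$. Here $b$ is the mean of the tilted law. This mean vanishes at $t=0$ and is strictly decreasing in $t$, so $t\to0$.

In particular, $\kappa(u)=\log\E e^{-uW}$ is finite on some interval $[0,t_0]$ with $t_0>0$. Put $\varphi=(\kappa'')^{-1/2}$ on $(0,t_0)$, and note that $\varphi(0+)=(\E W^2)^{-1/2}$. By \eqref{tilt}, $\kappa(u+t)-\kappa(t)=\kappa(au)-bu$. Hence, for $u\in(0,t_0)$ and $(a,t)$ close enough to $(1,0)$,
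\[
\varphi(u+t)=\varphi(au)/a .
\]
Take a sequence of solutions along which the unit vector in the direction of $(t,a-1)$ converges, say to $(\xi,\zeta)$. Expanding to first order gives
\[
\xi\varphi'(u)=\zeta\big(u\varphi'(u)-\varphi(u)\big),\qquad 0<u<t_0 .
\]
So $\varphi(u)$ is proportional to $\xi-\zeta u$ for small $u>0$, and $\xi\ne0$ because $\varphi(0+)>0$. Thus $\kappa''(u)=\E W^2\,(1-\zeta u/\xi)^{-2}$ for small $u>0$, with $\kappa(0)=\kappa'(0+)=0$. A Laplace transform on an interval determines the law. So $W$ is Gaussian if $\zeta=0$, and otherwise $W$ or $-W$ is a centered gamma variable.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T:types}]
If $W$ is Gaussian, then $\ell_n\to\infty$ by \eqref{bounds}. Three cases remain.

\emph{Case 1: $-W$ is a centered gamma variable.} Here $\ell=\infty$, so $\theta_n\to0$ by \eqref{bounds}. Lemma \ref{L:small} then applies to every sequence $n_i\to\infty$. For this $\lambda$, \eqref{tilt} forces $a>1$. Hence $\sigma_{k(n,\eta_0)}>\sigma_n$ for all large $n$. This contradicts \eqref{zero}, so the case does not occur.

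\emph{Case 2: $W$ is a centered gamma variable.} A positive limit point of $\theta_n$ would give \eqref{star} with $r>1$, by Lemma \ref{L:big}(1). This is impossible, since the two sides would have different exponential rates of decay. So $\theta_n\to0$.

Put $k(n)=k(n,\eta_0)$. For this $\lambda$, \eqref{tilt} forces $a<1$ and $b=(a-1)\ell$. Together with $|a-1|+|b|=\eta_0$, this determines $(a,b)$. So Lemma \ref{L:small} gives, with $x_n=s_n-\ell\sigma_n$,
\[
\sigma_{k(n)}/\sigma_n\to a<1,\qquad x_{k(n)}-x_n=o(\sigma_n).
\]
Sum the second relation along $n,k(n),k(k(n)),\dots$. Along this sequence the standard deviations decrease geometrically, and $x_n\to0$ by \eqref{zero}. We obtain $x_n=o(\sigma_n)$, that is, $\ell_n\to\ell$. Hence $Y_n/\sigma_n=W_n+\ell_n$ converges in law to the gamma variable $W+\ell$.

\emph{Case 3: all other laws.} By the last assertion of Lemma \ref{L:small}, $\theta_n$ does not tend to $0$. By \eqref{bounds} and Lemma \ref{L:big}, it has exactly one positive limit point $\theta$, and $\ell<\infty$. Let $r$ be the corresponding number in \eqref{star}. Let $n_1<n_2<\dots$ be the indices with $\theta_n>\theta/2$. Then $\theta_{n_i}\to\theta$, $r_{n_i}\to r$ and $\ell_{n_i}<2/\theta$, while $\theta_n\to0$ along the remaining indices.

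Using the last assertion of Lemma \ref{L:small} again, we get
\[
\max_{n_{i-1}\le k<n_i}\Delta_{n_{i-1},k}\to0 .
\]
Since $\ell_k=(\ell_n+b_{n,k})/a_{n,k}$, it follows that
\begin{equation}\label{between}
\max_{n_{i-1}\le k<n_i}|\ell_k-\ell_{n_{i-1}}|\to0 .
\end{equation}
Then \eqref{back} gives
\begin{equation}\label{rec}
\ell_{n_i}+\theta=r\,\ell_{n_{i-1}}+o(1).
\end{equation}

Suppose that $\lambda(\{-\ell\})>0$. Then $\theta=1/\ell$, so $\ell_{n_i}\to\ell$ by \eqref{bounds}. Now \eqref{rec} gives $r=1+\theta/\ell$, contrary to Lemma \ref{L:big}(2).

Hence $\lambda(\{-\ell\})=0$ and $r=1+\theta/\ell>1$. Relation \eqref{rec} becomes
\[
\ell_{n_i}-\ell=r(\ell_{n_{i-1}}-\ell)+o(1).
\]
The finite number $\limsup_i|\ell_{n_i}-\ell|$ therefore equals $r$ times itself, so it is $0$. By \eqref{between}, $\ell_n\to\ell$.

Thus $Y_n/\sigma_n$ converges in law to $U=W+\ell$, and $U>0$ almost surely. Put $q=1/r$. By \eqref{star},
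\[
\calL(U/q)=(1-\theta\ell+\theta y)\,\calL(U)(dy).
\]
If $\theta\ell<1$, define $\alpha>0$ by $q^\alpha=1-\theta\ell$. Then $V=\theta q^{-\alpha}U$ satisfies the first equation in \eqref{fix}. If $\theta\ell=1$, then $V=\theta q^{-1/2}U$ satisfies the second. So $V$ is $q$-gamma or $q$-lognormal.

For the converse, Examples \ref{E:qg}--\ref{E:n} give all the listed limits except the gamma laws. These are given by Theorem \ref{T:rv}(1) below, with $A=0$, $\mu_0$ a gamma law and $z_j=1$. The proof of that part does not use the present theorem.
\end{proof}

\section{Regular variation at the end of the support}

Finally, we compute the limit from the behavior of $\nu$ near $A$. Put $F(y)=\nu([A-y,A])$. We say that $F$ is regularly varying with index $\alpha$ if $F(xy)/F(x)\to y^\alpha$ as $x\downarrow0$, for every $y>0$. Let
\[
E_q(y)=\prod_{k\ge0}\big(1+(1-q)q^ky\big)\quad(0<q<1),\qquad E_1(y)=e^y .
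\]

\begin{theorem}\label{T:rv}
Assume \eqref{div}, and let $\alpha>0$.
\begin{enumerate}
\item Suppose that $F$ is regularly varying with index $\alpha$ and that $S_{n-1}/S_n\to q\in(0,1]$. Then $S_nY_n$ converges, in law and with all moments, to the law on $(0,\infty)$ with density proportional to $y^{\alpha-1}/E_q(y)$. In particular, $\widetilde v_n$ converges to a variance function that depends only on $\alpha$ and $q$.
\item The variables $W_n$ converge in law to a centered gamma variable of shape $\alpha$ if and only if $F$ is regularly varying with index $\alpha$ and $S_{n-1}/S_n\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The numbers $\beta_j/S_n$, $j\le n$, add up to $1$. If $q=1$, their maximum tends to $0$. If $q<1$, then $\beta_{n-k}/S_n\to(1-q)q^k$ for each $k$, and the convergence holds in $\ell^1$ because the limits add up to $1$. In both cases
\begin{equation}\label{Eq}
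P_n(y/S_n)\to E_q(y)\qquad\text{locally uniformly on }\C .
\end{equation}
All Taylor coefficients of $E_q$ are positive. So for each $k$ there is $\varepsilon_k>0$ such that $P_n(y/S_n)\ge\varepsilon_ky^k$ for all $y\ge0$ and all large $n$.

The law of $S_nY_n$ is proportional to $dF_n(y)/P_n(y/S_n)$, where $F_n(y)=F(y/S_n)/F(1/S_n)\to y^\alpha$. Since $F$ is bounded, Potter's bound \cite[Theorem 1.5.6]{BGT} gives $F_n(y)\le Cy^{\alpha+1}$ for all $y\ge1$ and all large $n$. With the lower bound on $P_n$, this shows that for each $k$ the integral $\int_{y>R}y^k\,dF_n(y)/P_n(y/S_n)$ tends to $0$ as $R\to\infty$, uniformly in large $n$. On bounded intervals we pass to the limit using \eqref{Eq}. This proves the convergence in law and of moments. The statement about $\widetilde v_n$ follows from \eqref{tv}, because $\ell_n$ converges to the right end of the support of the limit of $-W_n$.

(2) Sufficiency follows from (1). For necessity, Case 2 in the proof of Theorem \ref{T:types} gives $\theta_n\to0$ and $\ell_n\to\ell\in(0,\infty)$. Since $\theta_n\ell_n=\beta_ns_n/(1+\beta_ns_n)$, we get $\beta_ns_n\to0$ and $\theta_n\sim\beta_n\sigma_n$. By \eqref{back}, $s_{n-1}\sim s_n$ and
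\[
\frac1{s_n}-\frac1{s_{n-1}}=\frac{\theta_n\sigma_n}{s_ns_{n-1}}\sim\frac{\beta_n}{\ell^2}.
\]
Summing and using \eqref{div}, we find $S_ns_n\to\ell^2$. Hence $\beta_n/S_n\to0$, that is, $S_{n-1}/S_n\to1$. So \eqref{Eq} holds with $q=1$.

Moreover $S_n\sigma_n\to\ell$, so $S_nY_n$ converges to a gamma law with shape $\alpha$ and some rate $\omega>0$. Multiplying the law of $S_nY_n$ by $P_n(y/S_n)$, we obtain
\[
F_n(y)\to\chi(y):=\frac{\int_0^yu^{\alpha-1}e^{(1-\omega)u}du}{\int_0^1u^{\alpha-1}e^{(1-\omega)u}du},\qquad y>0.
\]
The functions $F_n$ are monotone and $\chi$ is continuous, so the convergence is locally uniform. Since $S_{n-1}/S_n\to1$, it follows that $F(xy)/F(x)\to\chi(y)$ as $x\downarrow0$. Then $\chi$ is multiplicative, so it is a power of $y$. Its behavior at $0$ shows that $\chi(y)=y^\alpha$.
\end{proof}

\begin{example}
Among the laws in \cite[Section 2.3]{BFH}, the semicircle, inverse semicircle and free strict arcsine laws have $\alpha=3/2$. The free Abel and free Ressel laws have $\alpha=1/2$. If the nodes stay in a compact subset of $(A,\infty)$, then $q=1$ and the limit is gamma with shape $\alpha$. If $z_j=A+q^j$ with $0<q<1$, the limit is $q$-gamma with $\pi(dy)=dy/y$. In both situations the algebraic degree of $v_n$ tends to infinity by Theorem \ref{T:deg}, while the standardized functions $\widetilde v_n$ converge.
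\end{example}

\end{document}
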